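# Adaptive Annealing by Reflection

Claude

*Autonomous unpublished manuscript*

Abstract— **We show that a modifier for adaptive annealing can drive a process of reflections that has no discretization error. Under the conditions of Barron and Luo, this lowers the number of steps from order $\gamma^2B^2d^4/\epsilon$ to order $\gamma^{3/2}B^2d$ times a squared logarithm. We determine, up to logarithms, the cost when only one moment of the modifier is bounded. We also exhibit a modifier for which the number of steps is polynomial for every bounded smooth objective.**

## I. INTRODUCTION

Let $L$ be a twice continuously differentiable objective function on $\mathbb R^d$, and let $A,H>0$ be known constants with

$$\sup L-\inf L\le A,\qquad \sup_w\|\nabla^2L(w)\|_F\le H, \tag{1}$$

where $\|\cdot\|_F$ is the Frobenius norm. Taylor's theorem along the gradient direction then gives $\|\nabla L\|^2\le 2AH$. With $p_0$ the standard normal density, we wish to follow the densities

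$$p_t(w)=e^{tL(w)}p_0(w)/c_t$$

as the gain $t$ rises from $0$ to $\gamma$. Write $\mathbb E_t$ for expectation under $p_t$, and put $L_t=\mathbb E_tL$, so that $\partial_tp_t=(L-L_t)p_t$.

Barron and Luo [1] proposed to steer a Markov chain along this path with a *modifier*, a vector field $G_t$ satisfying

$$\nabla\cdot(G_tp_t)=(L-L_t)p_t. \tag{2}$$

Their main result [1, Prop. 2], for which a proof is sketched, concerns a discretized diffusion whose drift includes $-G_t$. It assumes bounds of the form $k!B^k$ on the derivatives of $L$ and on the moments of the coordinates of $G_t$ and of their derivatives. Total variation error $\epsilon$ is then reached in

$$O(\gamma^2B^2d^4/\epsilon) \tag{3}$$

steps. They also solve (2) with a Green's function, but leave open how to control that solution where $p_t$ is exponentially small.

We use the modifier in a different chain. We ask only that $G$ be jointly measurable, that (2) hold in the sense of distributions, and that $V_1<\infty$, where

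$$V_r=\Big(\frac1\gamma\int_0^\gamma\mathbb E_t\|G_t\|^r\,dt\Big)^{1/r},\qquad S_r=\gamma V_r\sqrt{\gamma H}. \tag{4}$$

For $r=\infty$ take the essential supremum. The number $S_r$ is the distance traveled, in units of the length on which $\gamma L$ is nearly linear. A step of our chain costs one evaluation of $G$ and, on average, $O(\log(2+\gamma A))$ evaluations of $L$ and $\nabla L$. There are three results.

First, Proposition 1 bounds the error using a single moment of $G$, with no derivative of $G$ and no explicit factor of $d$. Under the conditions of [1] it replaces (3) by

$$O\big(S\log^2(S/\epsilon)\big),\qquad S=1+\sqrt2\,\gamma^{3/2}B^2d. \tag{5}$$

Second, we treat multimodal objectives, for which every modifier can have $V_r$ exponentially large in $\gamma$ for each $r>1$. Proposition 5 shows that, with an explicit solution of (2) and a scalar majorant of it, *every* objective satisfying (1) can be sampled in

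$$O\big(T\log(T/\epsilon)\big),\qquad T=(1+\gamma H)(1+\gamma A)^2, \tag{6}$$

steps. No mixing condition is needed. Without the majorant the count is still polynomial.

Third, if all that is known is $S_r\le S$, Proposition 1 gives $(S^r/\epsilon)^{1/(r-1)}$ steps up to logarithms. Proposition 7 shows that no algorithm does better, again up to logarithms.

As in [1], these counts take evaluation of the modifier as given. We do not claim that it can be computed efficiently.

Drifts solving (2) have also been studied as escorted dynamics [2], Gibbs flows [3], learned transports [4] and controlled annealing [5]. Without access to a modifier, Guo, Tao and Chen [6] obtain $\tilde O(d\beta^2\mathcal A^2/\epsilon^6)$ steps for annealed Langevin sampling of a $\beta$-log-smooth target. Here $\mathcal A$ is the action of the path, which for our path is the least possible value of $(\gamma V_2)^2$. For strongly log-concave paths, [7] improves the dependence on accuracy to $\epsilon^{-2}$. The large velocities caused by transfer of mass between modes are examined in [8], [9].

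Polylogarithmic dependence on accuracy is known for the Gaussian noising path of diffusion models, given its score [10]–[12]. It is also known for simulation of diffusions by rejection sampling [13], even with bounded measurable drift [12, Lemma F.1]. The latter method could be applied to the diffusion of [1], with a step length limited by the size of the drift, gradient term included. Our chain has no drift to integrate. We know of no earlier bound in terms of $S_r$ alone, no matching lower bound, and no counterpart of (6).

Several ingredients are borrowed. Gaussian augmentation underlies the proximal sampler [14], and the idea of modifying such a Gibbs chain is raised in [1, Sec. VI]. Reflection of the auxiliary variable is the over-relaxation of Adler [15]. It is used as an invariant move by Chen, Chewi, Lu and Zhang [16]; see also [17]. Rates given by a positive part are familiar from the bouncy particle sampler [18], and jump processes with prescribed marginals appear in [19]. The closest precursor of our Lemma 2 is the exact nonlocalization of Slepčev and Warren [20], who show that a suitably convolved solution of the continuity equation solves a nonlocal one. Our contribution at this point is a reflection rate that realizes such an identity with one conditional draw and one value of $G$. The conditional sampler of Section IV adapts that of Fan, Yuan and Chen [21]. The lower bound combines an oscillation device in the manner of Alberti [22] with the usual comparison to a null input, as used in [12].

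Throughout, $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$ and $0<\epsilon\le1/4$. We write $r'=r/(r-1)$, with $r'=1$ when $r=\infty$. Constants $C$ are absolute and constants $C_r$ depend only on $r$. Both may change from line to line.

## II. IMPLICATIONS FOR RIDGE SUPERPOSITIONS

Greedy fitting of a neural network leads to the objectives

$$L(w)=\frac1n\sum_{i=1}^nf_i(x_i\cdot w),$$

as explained in [1, Sec. II]. Suppose that $|f_i|\le1$ and $|f_i''|\le1$. Since $\|x_ix_i^T\|_F=\|x_i\|^2$, condition (1) holds with $A=2$ and $H=\frac1n\sum_i\|x_i\|^2$.

For inputs in the unit ball, $S_r\le\gamma^{3/2}V_r$ whatever the values of $n$ and $d$. For $\gamma\ge1$, the count (6) is then $O(\gamma^3\log(\gamma/\epsilon))$ for every data set. For inputs in $[-1,1]^d$ it is $O(d\gamma^3\log(d\gamma/\epsilon))$. The sampling error changes the mean of $L$ by at most $2\epsilon$, so guarantees of near maximality under $p_\gamma$ carry over to the output.

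## III. TRACKING BY REFLECTION

Let $\phi_\delta$ be the Normal$(0,\delta^2I)$ density, and augment $w$ by a variable $z\in\mathbb R^d$ with joint density

$$p_t(w,z)=p_t(w)\phi_\delta(z-w).$$

Let $q_t=p_t*\phi_\delta$ be the marginal density of $z$ and $p_t(w|z)$ the conditional density of $w$. Define

$$\lambda_t(w,z)=\frac{[G_t(w)\cdot(z-w)]_+}{\delta^2}. \tag{7}$$

Under the joint density,

$$\lambda_t(w,z)=\|G_t(w)\|\,\xi_+/\delta, \tag{8}$$

where $\xi$ is a scalar standard normal independent of $w$. This is why the dimension does not enter our bounds.

The *reflection sampler* starts from $z\sim q_0=\text{Normal}(0,(1+\delta^2)I)$. As the gain increases, a Poisson clock rings at rate $\Lambda$. At a ring at gain $t$, the sampler

1. draws $w$ from $p_t(w|z)$, and
2. replaces $z$ by $2w-z$ with probability $\min\{1,\lambda_t(w,z)/\Lambda\}$.

To produce an output at gain $t$, it makes a fresh draw from $p_t(w|z)$. All conditional draws are made by the method of Lemma 4 below, and each is counted as a step. Let $\hat p_t$ be the law of the output.

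We also allow an approximate modifier, for which

$$\nabla\cdot(G_tp_t)=(L-L_t+\rho_t)p_t,\qquad \mathcal E=\int_0^\gamma\mathbb E_t|\rho_t|\,dt<\infty.$$

**Proposition 1:** Let $\tau\ge1$ and $N>0$. Run the reflection sampler with $\delta^{-2}=30\tau\gamma H$ and $\Lambda=N/\gamma$. Its expected number of steps is at most $N+1$, and for all $0\le t\le\gamma$ and $1<r<\infty$,

$$\|\hat p_t-p_t\|_{TV}\le\frac{(\sqrt{30r\tau}\,S_r)^r}{N^{r-1}}+2(N+1)e^{-\tau}+\mathcal E. \tag{9}$$

In particular, let $\mathcal E=0$, $S\ge1$ and $\ell=\log(S/\epsilon)$. Error at most $\epsilon$ is achieved with an expected number of steps at most

- (a) $C_r\,\epsilon(S/\epsilon)^{r'}\ell^{r'/2}$, if $S_r\le S$ for some $1<r<\infty$;
- (b) $CS\ell^2$, if $S_k\le kS$ for all integers $k\ge2$;
- (c) $CS\ell$, if $S_\infty\le S$.

*Remark 1:* To obtain (5) we need only two of the conditions of [1]. The bound $|\partial_i\partial_jL|\le2B^2$ permits $H=2B^2d$. The moment condition at derivative order zero, $\mathbb E_t|G_{t,i}|^k\le k!B^k$, gives $V_k\le kB\sqrt d$ for $k\ge2$ by Minkowski's inequality. Hence $S_k\le k\sqrt2\,\gamma^{3/2}B^2d$, and (b) applies.

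The proof compares the sampler with an *ideal process* $z_t$. This process starts from $q_0$ and jumps from $z$ to $2w-z$ with intensity $\lambda_t(w,z)p_t(w|z)\,dw$. To account for the residual, put $\sigma_t=(\rho_tp_t)*\phi_\delta$ and kill the process at rate $(\sigma_t)_+/q_t$.

**Lemma 2:** The ideal process makes at most $\gamma V_1/\delta$ jumps on average and is killed with probability at most $\mathcal E$. The law of $z_t$, restricted to survival, has density at most $q_t$. In particular, if $\mathcal E=0$, then $z_t$ has density exactly $q_t$ for every $t$ and every $\delta>0$.

*Proof:* Let $b_t(z)=\int\lambda_t(w,z)p_t(w|z)\,dw$ be the total jump rate. For fixed $w$, the map $z\mapsto2w-z$ is an involution preserving Lebesgue measure. A density $f$ of current positions therefore produces the density of arrivals

$$(\mathcal I_tf)(z)=\int f(2w-z)\,p_t(w|2w-z)\,\lambda_t(w,2w-z)\,dw.$$

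Reflection leaves $p_t(w,z)$ unchanged and reverses the sign of $G_t(w)\cdot(z-w)$. Since $(-a)_+-a_+=-a$,

$$
\begin{aligned}
(\mathcal I_tq_t-b_tq_t)(z)&=-\int p_t(w)\,G_t(w)\cdot\frac{z-w}{\delta^2}\,\phi_\delta(z-w)\,dw\\
&=\big(\nabla\cdot(G_tp_t)\big)*\phi_\delta(z)\\
&=\partial_tq_t(z)+\sigma_t(z).
\end{aligned} \tag{10}
$$

The Gaussian is a legitimate test function here because $G_tp_t$ and $\rho_tp_t$ are integrable for almost every $t$.

Put $k_t=b_t+(\sigma_t)_+/q_t$. For each $z$ this is integrable in $t$, because $\phi_\delta$ and its gradient are bounded and $q_t\ge e^{-\gamma A}q_0$. By (10), $\partial_tq_t+k_tq_t\ge\mathcal I_tq_t$. Thus, pointwise in $z$,

$$q_t\ge q_0\,e^{-\int_0^tk_u\,du}+\int_0^te^{-\int_s^tk_u\,du}\,\mathcal I_sq_s\,ds. \tag{11}$$

Let $q_t^{(j)}$ be the density of $z_t$ on the event of survival with at most $j$ jumps, and let $q^{(-1)}=0$. Decomposing at the last jump shows that $q_t^{(j)}$ equals the right side of (11) with $\mathcal I_sq_s^{(j-1)}$ in place of $\mathcal I_sq_s$. Since $\mathcal I_s$ preserves order, induction gives $q_t^{(j)}\le q_t$ for all $j$.

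By monotone convergence and (8), the expected number of jumps is at most $\iint b_tq_t\,dz\,dt\le\gamma V_1/\delta$. So there is no explosion, and the density on survival is $\lim_jq_t^{(j)}\le q_t$. The killing probability is at most $\iint(\sigma_t)_+\,dz\,dt\le\mathcal E$. When $\mathcal E=0$, both densities have mass one and so they agree. ∎

For use in Section V, the next lemma allows a varying clock. Its rate $\Lambda_t$ may be reset after each reflection and at finitely many fixed gains, using the current state and independent randomization. Apply the same resetting rule along the ideal process, and define

$$\Delta=\mathbb E\int_0^\gamma\!\!\int[\lambda_t(w,z_t)-\Lambda_t]_+\,p_t(w|z_t)\,dw\,dt, \tag{12}$$

with the integrand taken as zero after killing.

**Lemma 3:** With exact conditional draws, the sampler and the ideal process can be coupled to agree on $[0,\gamma]$ with probability at least $1-\Delta-\mathcal E$. The expected number of rings before they part is at most $\mathbb E\int_0^\gamma\Lambda_t\,dt$, computed along the ideal process. The output at any gain $t$ is within $\Delta+\mathcal E$ of $p_t$.

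*Proof:* Choose a measurable $W(t,z,u)$ having density $p_t(\cdot|z)$ when $u$ is uniform on $[0,1]$. Take a Poisson process of unit intensity on $[0,\gamma]\times(0,\infty)\times[0,1]$. At a point $(t,y,u)$, the ideal process forms $w=W(t,z_{t-},u)$ and reflects if $y\le\lambda_t(w,z_{t-})$. Killing uses independent randomness. The sampler follows the same reflection rule but sees only the points with $y\le\Lambda_t$.

The two can part only at a killing or at a point with $\Lambda_t<y\le\lambda_t(w,z_{t-})$. By the compensation formula for Poisson processes, the expected number of such points along the ideal process is $\Delta$. The same formula gives the bound on rings.

By Lemma 2, the law of the sampler's state at gain $t$, restricted to agreement, has density at most $q_t$. Its mass is at least $1-\Delta-\mathcal E$. Hence the state is within $\Delta+\mathcal E$ of $q_t$. The final conditional draw maps $q_t$ to $p_t$ and cannot increase the distance. ∎

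*Proof of Proposition 1:* The number of rings is Poisson with mean $N$. Use Lemma 2 and (8), together with $(\lambda-\Lambda)_+\le\lambda^r/\Lambda^{r-1}$ and $\mathbb E|\xi|^r\le r^{r/2}$. They give

$$\Delta\le\Big(\frac\gamma N\Big)^{r-1}\frac{\gamma V_r^r\,r^{r/2}}{\delta^r}=\frac{(\sqrt{30r\tau}\,S_r)^r}{N^{r-1}}.$$

By Lemma 4, each actual draw can be coupled to an exact draw with failure probability at most $2e^{-\tau}$. With Lemma 3 this proves (9).

For (a), take $\tau=C_r\ell$ and $N=(2/\epsilon)^{1/(r-1)}(\sqrt{30r\tau}\,S)^{r'}$. The first term of (9) is at most $\epsilon/2$. So is the second when $C_r$ is large, because $N$ is bounded by a polynomial in $\tau$ and $S/\epsilon$.

For (b) and (c), take $r=\tau=\lceil C\ell\rceil$, with $N=e\sqrt{30}\,\tau^2S$ and $N=e\sqrt{30}\,\tau S$ respectively. The first term is then at most $Ne^{-\tau}$, and the sum is at most $\epsilon$ when $C$ is large. ∎

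## IV. CONDITIONAL SAMPLING

**Lemma 4:** Let $\tau\ge1$ and $\delta^{-2}\ge30\tau\gamma H$. For every $z$ and $0\le t\le\gamma$, one can sample within total variation $2e^{-\tau}$ of $p_t(\cdot|z)$. This takes $1+\lceil\log(1+\gamma A)\rceil$ evaluations of $\nabla L$ and, on average, at most $11$ evaluations of $L$.

We use two standard facts. Suppose that a density $p$ satisfies $-\nabla^2\log p\succeq\alpha I$ with $\alpha>0$. Then for every $K$-Lipschitz $g$ and real $a$,

$$\operatorname{Var}g\le\mathbb E\|\nabla g\|^2/\alpha,\qquad \mathbb Ee^{a(g-\mathbb Eg)}\le e^{a^2K^2/(2\alpha)}; \tag{13}$$

see [23]. Next, for independent standard normal vectors $Y,Y'$ and continuously differentiable $Q$, the Maurey–Pisier inequality [24] states that

$$\mathbb Ee^{a(Q(Y)-Q(Y'))}\le\mathbb Ee^{\pi^2a^2\|\nabla Q(Y)\|^2/8}. \tag{14}$$

It follows from Jensen's inequality along the arc $Y\sin\vartheta+Y'\cos\vartheta$, whose position and velocity are independent standard normals.

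*Proof:* Write $w=z/(1+\delta^2)+su$ with $s^2=\delta^2/(1+\delta^2)$, and put $F(u)=tL(w)$. The desired density of $u$ is proportional to $e^{F(u)}p_0(u)$. With $\kappa=1/(30\tau)$,

$$\|\nabla^2F\|_F\le\kappa,\qquad\|\nabla F\|^2\le2\gamma A\kappa\le\gamma A.$$

Let $Z$ be standard normal and $\Psi(m)=\mathbb E\nabla F(m+Z)$. For fixed $m$, the variable $\|\nabla F(m+Z)-\Psi(m)\|$ is $\kappa$-Lipschitz in $Z$. Its second moment is at most $\kappa^2$, by the first part of (13) applied to each coordinate of $\nabla F$. The second part gives

$$\mathbb P\{\|\nabla F(m+Z)-\Psi(m)\|>\kappa(1+x)\}\le e^{-x^2/2},\qquad x\ge0. \tag{15}$$

We first locate a center. The map $\Psi$ is a $\kappa$-contraction, with a fixed point $m^*$ of norm at most $\sqrt{\gamma A}$. Draw one standard normal $Z_0$ and iterate $m_{j+1}=\nabla F(m_j+Z_0)$ from $m_0=0$. Then

$$\|m_{j+1}-m^*\|\le\kappa\|m_j-m^*\|+\|\nabla F(m^*+Z_0)-m^*\|.$$

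Let $m$ be the result of $k=1+\lceil\log(1+\gamma A)\rceil$ iterations, so that $\kappa^k\|m^*\|\le\kappa$. By (15), with probability at least $1-e^{-\tau}$,

$$\|\Psi(m)-m\|\le(1+\kappa)\|m-m^*\|\le(1+\kappa)\kappa\Big(1+\frac{1+\sqrt{2\tau}}{1-\kappa}\Big)\le4\kappa\sqrt\tau. \tag{16}$$

Put $Q(y)=F(m+y)-m\cdot y$. The desired density of $y=u-m$ is proportional to $e^{Q(y)}p_0(y)$. Draw fresh standard normals $Y,Y'$, put $D=Q(Y)-Q(Y')$, and accept $Y$ with probability $\min\{1,e^{D-1}\}$. Repeat until acceptance. Since $D$ is symmetric, each trial succeeds with probability at least $1/(2e)$, whatever $m$ is. The expected number of evaluations of $L$ is therefore at most $4e<11$.

Now fix $m$ satisfying (16). By (15), $\|\nabla Q(Y)\|\le\kappa(5\sqrt\tau+X)$ for a variable $X\ge0$ with $\mathbb P\{X>x\}\le e^{-x^2/2}$. In particular $\mathbb Ee^{X^2/4}\le2$. Apply (14) with $a=1/(\pi\kappa)\ge9.5\tau$ to get

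$$\mathbb E(e^{D-1}-1)_+\le e^{-a}\,\mathbb Ee^{aD}\le e^{-a}\,\mathbb Ee^{(25\tau+X^2)/4}\le2e^{-3\tau}.$$

The measure $E\mapsto\mathbb E[1_E(Y)e^{D-1}]$ is proportional to the desired law. Its mass is at least $e^{-1}$ by Jensen's inequality. Capping the weight at one removes mass at most $2e^{-3\tau}$, and so changes the normalized law by at most $2e^{1-3\tau}\le e^{-\tau}$. Adding the probability that (16) fails completes the proof. ∎

## V. A MODIFIER FOR EVERY OBJECTIVE

Moments of order above one can be large for simple objectives. Let $L(w)=f(w_1)$, where $f$ is smooth with compact support, $0\le f\le1$, and $f=0$ on $[-1,1]$. Suppose that $f=1$ exactly on $\{-2\}\cup[2,3]$ and that $f''(-2)<0$.

By Laplace's method, the $p_t$-probability of $\{w_1<-1\}$ is asymptotic to a positive multiple of $t^{-1/2}$. That of $\{|w_1|\le1\}$ is $O(e^{-t})$. Test (2) against a smooth function of $w_1$ that falls from $1$ to $0$ across $[-1,1]$, and integrate over $\gamma/2\le t\le\gamma$. Hölder's inequality gives, for every modifier,

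$$\gamma^{-1/2}=O\big(\gamma V_r\,e^{-\gamma/(2r')}\big),\qquad\gamma\to\infty.$$

This is the bottleneck argument of [9]. It shows that the constant $B$ in (3), the action, and the bounds of Proposition 1 are all exponentially large in this example.

The first moment need not be large, since the modifier has to be large only where the process seldom is. To use this, we let the clock speed up in such places.

Let $U$ be uniform on $[0,1]$, let $Z$ be an independent standard normal vector, and put $W'=Uw+\sqrt{1-U^2}\,Z$. Define

$$
\begin{aligned}
G_t^*(w)&=-\mathbb E\Big[e^{t(L(W')-L(w))}\{1+t(L(W')-L_t)\}\nabla L(W')\Big],\\
M_t(w)&=\mathbb E\,e^{t(L(W')-L(w))}.
\end{aligned} \tag{17}
$$

The field $G^*$ is the analogue of the Green's function solution in [1], with the Ornstein–Uhlenbeck operator in place of the Laplacian.

**Proposition 5:** Let $L$ satisfy (1), and put $T=(1+\gamma H)(1+\gamma A)^2$. A reflection sampler driven by $G^*$, with a varying clock, produces an output within total variation $\epsilon$ of $p_\gamma$. Its expected number of steps is at most

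- (a) $CT\log(T/\epsilon)$, if a step may evaluate $M$ as well as $G^*$;
- (b) $CT^2\epsilon^{-1}\log^{3/2}(T/\epsilon)$, if $M$ is not available.

The proof uses only the following properties of (17).

**Lemma 6:** The field $G^*$ solves (2), and

$$\|G_t^*\|\le vM_t,\qquad\mathbb E_tM_t=1,\qquad\text{where } v=(1+\gamma A)\sqrt{2AH}.$$

Moreover, $\log M_t(w)$ is $A$-Lipschitz in $t$ and $K$-Lipschitz in $w$, with $K=2\gamma\sqrt{2AH}$.

*Proof:* Let $w$ be standard normal. For $C^1$ functions $f,g$ with bounded gradients, the Gaussian covariance identity [25] states that

$$\operatorname{Cov}(g(w),f(w))=\mathbb E[\nabla g(w)\cdot\nabla f(W')].$$

Take $f=(L-L_t)e^{tL}/c_t$, which has mean zero under $p_0$. Then $G_t^*p_t=-p_0\,\mathbb E[\nabla f(W')\mid w]$. Hence $\int g\,(L-L_t)p_t=-\int\nabla g\cdot G_t^*p_t$, which is (2).

The bound on $G^*$ follows from $\|\nabla L\|\le\sqrt{2AH}$. Since $W'$ is also standard normal, $\mathbb E_tM_t=\mathbb Ee^{tL(W')}/c_t=1$. Finally, for fixed $U$ and $Z$, the exponent $t(L(W')-L(w))$ has the two stated Lipschitz constants. They are preserved on taking the logarithm of the mean of the exponential. ∎

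*Proof of Proposition 5:* Let $\tau=C\log(T/\epsilon)$ with $C$ large, and let $\delta^{-2}=30\tau(\gamma H+K^2)$. Substitution gives

$$\gamma v/\delta\le22\,T\sqrt\tau. \tag{18}$$

Divide $[0,\gamma]$ into $\lceil\gamma A\rceil$ intervals of equal length $h\le1/A$. Reset the clock at the start of each interval and after each reflection. Since $V_1\le v$, Lemma 2 shows that the ideal process has at most $23T\sqrt\tau$ resets on average.

In the interval starting at $s$, a *pilot* at state $z$ is an independent pair $(t_j,w_j)$, with $t_j$ uniform on the interval and $w_j\sim p_s(\cdot|z)$. Each pilot costs one step. Put $\lambda^{(j)}=\lambda_{t_j}(w_j,z)$ and $M^{(j)}=M_s(w_j)$. At each reset we draw fresh pilots and use, in cases (a) and (b) respectively, the rate

$$\Lambda^a=\frac{e^2v\sqrt{2\tau}}{\delta}\,M^{(1)},\qquad\Lambda^b=\max_{1\le j\le m}\lambda^{(j)}.$$

The number $m$ is chosen below.

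Suppose first that all draws are exact. Let $\mathbf E$ denote expectation when $z\sim q_s$ and the pilots $j=0,1,\ldots$ are independent given $z$. The ideal path does not depend on the pilots. Also $p_t(w,z)\le e\,p_s(w,z)$ throughout the interval, because $|\partial_t\log p_t|\le A$. So with either rate $\Lambda$, the interval contributes at most

$$eh\,\mathbf E(\lambda^{(0)}-\Lambda)_+\ \text{ to }\Delta,\qquad eh\,\mathbf E\Lambda\ \text{ to the expected number of rings.} \tag{19}$$

Consider (a). Let $\mu=\mathbf E[\log M^{(0)}\mid z]$ and $X_j=\log M^{(j)}-\mu$. We have $-\nabla_w^2\log p_s(w|z)\succeq30\tau K^2I$, so (13) gives $\mathbf E[e^{aX_j}\mid z]\le e^{a^2/(60\tau)}$. Therefore

$$\mathbf E[(M^{(0)}-eM^{(1)})_+\mid z]\le e^\mu\,\mathbf E[e^{X_0+2\tau(X_0-X_1-1)}\mid z]\le e^{\mu-2\tau+13\tau/60}\le e^{\mu-\tau}.$$

By Jensen's inequality, $\mathbf Ee^\mu\le\mathbf EM^{(0)}=1$.

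By Lemma 6 and the argument for (8), $\lambda^{(0)}\le(ev/\delta)M^{(0)}\xi_+$, with $\xi$ standard normal and independent of $(t_0,w_0)$. Since $\mathbb E(\xi-\sqrt{2\tau})_+\le e^{-\tau}$,

$$
\begin{aligned}
\mathbf E(\lambda^{(0)}-\Lambda^a)_+&\le\frac{ev}\delta\,\mathbf E\Big[M^{(0)}(\xi-\sqrt{2\tau})_++\sqrt{2\tau}\,(M^{(0)}-eM^{(1)})_+\Big]\\
&\le\frac{ev}\delta(1+\sqrt{2\tau})e^{-\tau}.
\end{aligned} \tag{20}
$$

Also $\mathbf E\Lambda^a=e^2v\sqrt{2\tau}/\delta$. Summing (19) over the intervals and using (18), we find $\Delta\le CT\tau e^{-\tau}\le\epsilon/2$. Counting rings, pilots and the final draw, the expected number of steps along the ideal process is at most $\bar N=CT\tau$.

Consider (b). At most one of $\lambda^{(0)},\ldots,\lambda^{(m)}$ exceeds all the others, so exchangeability gives

$$\mathbf E(\lambda^{(0)}-\Lambda^b)_+\le\frac1{m+1}\,\mathbf E\max_{0\le j\le m}\lambda^{(j)}.$$

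For the analysis only, form $\Lambda^a$ from a further independent pilot. The maximum is at most $\Lambda^a+\sum_{j=0}^m(\lambda^{(j)}-\Lambda^a)_+$. By (20), its mean is at most $Cv\sqrt\tau/\delta$ provided that $m+1\le e^\tau$. Then (19) gives $\Delta\le CT\tau/m$ and at most $CT\tau$ expected rings.

Take $m$ of order $T\tau/\epsilon$ so that $\Delta\le\epsilon/2$. The proviso holds by the choice of $\tau$. With $m$ pilots at each reset, the expected number of steps along the ideal process is at most $\bar N=CT^2\tau^{3/2}/\epsilon$.

In both cases, now make the draws by Lemma 4, and stop with an arbitrary output if the number of steps would exceed $4\bar N/\epsilon$. By Lemma 3 and Markov's inequality, the run and its output agree with the ideal ones except with probability

$$\Delta+2\bar Ne^{-\tau}+\epsilon/4\le\epsilon.$$

The ideal output has law $p_\gamma$. The expected number of steps is at most $\bar N+\epsilon\cdot4\bar N/\epsilon=5\bar N$. ∎

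## VI. HOW MANY EVALUATIONS ARE NEEDED?

We now allow any randomized algorithm that learns about $(L,G)$ through evaluations at adaptively chosen points. An evaluation at $(t,w)$ returns $L(w)$, $\nabla L(w)$ and $G_t(w)$ exactly.

**Proposition 7:** For each $1<r\le\infty$ there is a constant $C_r$ with the following property. Let $S\ge1$, $\ell=\log(S/\epsilon)$ and $N_*=\epsilon(S/\epsilon)^{r'}$, and suppose that $N_*\ge C_r\ell^{4r'}$. Then there are $d,\gamma\le C_r\ell$ and $H>0$ as follows. Suppose an algorithm samples within $\epsilon$ of $p_\gamma$ for every $(L,G)$ satisfying (1) with $A=1$, equation (2), and $S_r\le S$. On one of these inputs its expected number of evaluations is at least

$$\frac{N_*}{C_r\,\ell^{4r'+1}}.$$

*Remark 2:* Thus the powers of $S$ and $\epsilon$ in Proposition 1 cannot be improved. For finite $r$, the hypothesis on $N_*$ holds whenever $S/\epsilon$ is large enough. The hard modifiers are rough, so we do not claim that (5) is optimal within the smoother class of [1].

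We hide the maximum of $L$ in an orthant, and hide the flux $G_tp_t$ in thin random stripes. The next lemma supplies the stripes. Let $\mathbf e_i$ denote the $i$th coordinate vector.

**Lemma 8:** Let $d\ge2$, $1\le i\le d$, $0<\eta\le1$ and $\alpha>0$. Let $F$ be a smooth function of $w$ and of a parameter ranging over a compact set. There are a scalar function $m_s(w)$ and a vector field $E_s(w)$, indexed by $s\in\mathbb R/\mathbb Z$ and smooth in all variables, such that

$$\nabla\cdot(Fm_s\mathbf e_i+E_s)=\partial_iF,\qquad0\le m_s\le2/\eta,\qquad\|E_s\|\le\alpha p_0.$$

The function $m_s$ does not depend on the parameter. For fixed $w$ and uniform $s$, it has mean one and is nonzero with probability at most $2\eta$.

*Proof:* Choose a smooth function $\chi$ of period one and mean one, with $0\le\chi\le2/\eta$, that is nonzero on at most a fraction $\eta$ of each period. Let $X$ be a periodic primitive of $\chi-1$. Let $(\omega_k)_{k\ge1}$ be a locally finite smooth partition of unity with compact supports, at most two members being nonzero at any point. A ball and a sequence of spherical shells provide one.

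Fix $j\ne i$. For numbers $h_k>0$ put

$$\Phi=\sum_kh_k\,\omega_kF\,X(w_j/h_k+s).$$

The field $(\partial_j\Phi)\mathbf e_i-(\partial_i\Phi)\mathbf e_j$ has divergence zero. Adding it to $F\mathbf e_i$ gives $Fm_s\mathbf e_i+E_s$, where

$$
\begin{aligned}
m_s&=\sum_k\omega_k\,\chi(w_j/h_k+s),\\
E_s&=\sum_kh_kX(w_j/h_k+s)\,[\partial_j(\omega_kF)\mathbf e_i-\partial_i(\omega_kF)\mathbf e_j].
\end{aligned}
$$

By compactness, $h_k$ can be chosen so that the $k$th term of $E_s$ has norm at most $2^{-k}\alpha p_0$, for all $s$ and all values of the parameter. The assertions about $m_s$ follow from its formula. ∎

*Proof of Proposition 7:* Let $d\ge2$ be such that $R=\epsilon2^d\ge4$. We choose $d$ at the end.

*The objective.* Fix a smooth nondecreasing $\psi$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. For $\theta$ uniform on $\{-1,1\}^d$, put

$$L(w)=\prod_{i=1}^d\psi(d\,\theta_iw_i),\qquad O_i=\{w:\theta_jw_j>0\text{ for all }j\le i\},$$

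with $O_0=\mathbb R^d$. Then (1) holds with $A=1$ and $H=Cd^3$. Both $L$ and $\nabla L$ vanish outside $O_d$. The set where $L=1$ has $p_0$-probability at least $2^{-d}(1-0.8/d)^d\ge2^{-d}/5$.

Choose $\gamma$ so that $c_\gamma=1+4\epsilon$; this does not depend on $\theta$. Then $e^\gamma\le1+20R$, so $\gamma\le Cd$. Moreover,

$$p_t\ge p_0/2\quad(0\le t\le\gamma),\qquad\int_{O_d}p_\gamma\ge1-1/c_\gamma\ge2\epsilon. \tag{21}$$

*A smooth flux.* Suppressing $t$, put $f=(L-L_t)e^{tL}/c_t$ and $g=f+L_t/c_t$. Then $|g|\le22R\,1_{O_d}$. Let $g_i$ be the conditional mean of $g$ given $w_1,\ldots,w_i$ under $p_0$. Since $f$ has mean zero,

$$f=\sum_{i=1}^d(g_i-g_{i-1}),\qquad|g_i|\le22\,\epsilon2^i\,1_{O_i}.$$

With $\varphi$ the scalar standard normal density, define

$$F_i(w)=\frac{p_0(w)}{\varphi(w_i)}\int_{-\infty}^{w_i}(g_i-g_{i-1})(w_1,\ldots,w_{i-1},y)\,\varphi(y)\,dy.$$

These functions are smooth in $(t,w)$, and $\sum_i\partial_iF_i=fp_0$. The integral over the whole line is zero, so we may estimate the integral by the smaller tail. As $\int_{|x|}^\infty\varphi\le\sqrt{\pi/2}\,\varphi(x)$,

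$$|F_i|\le42\,\epsilon2^i\,p_0\,1_{O_{i-1}}. \tag{22}$$

*Hiding the flux.* Each use of Lemma 8 below has a fresh uniform shift, with $t$ and the earlier shifts as its parameter. Put $\alpha_k=\epsilon2^{-d}4^{-k}$.

First apply the lemma to each $F_i$ with $\eta=2^{i-d}$ and $\alpha=\alpha_1/d$. This gives a striped field $J^{(0)}=\sum_iF_im^{(i)}\mathbf e_i$ and a total remainder $E^{(1)}$ of norm at most $\alpha_1p_0$.

For $k\ge1$, apply the lemma to each coordinate of $E^{(k)}$ with $\eta=2^{-d-k}$ and $\alpha=\alpha_{k+1}/d$. This gives a striped field $J^{(k)}$ and a remainder $E^{(k+1)}$ with

$$\|J^{(k)}\|\le2\epsilon\,2^{-k}p_0,\qquad\|E^{(k+1)}\|\le\alpha_{k+1}p_0.$$

At every stage, $J^{(0)}+\cdots+J^{(k)}+E^{(k+1)}$ has divergence $fp_0$. These fields converge pointwise and in $L^1$ to $J=\sum_{k\ge0}J^{(k)}$. Hence $G_t=J_t/p_t$ solves (2) exactly.

By (21) and (22), $\|G_t\|\le C\sqrt d\,R$ everywhere. Also, for all $t$,

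$$\mathbb E_t\|G_t\|=\int\|J_t\|\le Y,\qquad Y=2\epsilon+\sum_i42\,\epsilon2^i\int_{O_{i-1}}m^{(i)}p_0.$$

The mean of $Y$ is at most $85d\epsilon$. Call the input *good* if $Y\le170d\epsilon$, an event of probability at least $1/2$. For a good input, the inequality $V_r\le V_\infty^{1/r'}V_1^{1/r}$ and the bound $\gamma^{3/2}H^{1/2}\le Cd^3$ give

$$S_r\le C_0\,d^4\,\epsilon\,2^{d/r'} \tag{23}$$

for an absolute constant $C_0\ge1$.

Fix $(t,w)$. We have $\mathbb P\{w\in O_i\}\le2^{-i}$. Thus the probability, over $\theta$ and the shifts, that an evaluation at $(t,w)$ returns anything other than zeros is at most

$$2^{-d}+\sum_{i=1}^d2^{1-i}\cdot2\cdot2^{i-d}+\sum_{k\ge1}2d\,2^{-d-k}\le7d\,2^{-d}. \tag{24}$$

*Comparison with the null input.* The input $L=0$, $G=0$ is admissible. Suppose the algorithm makes $N<\infty$ evaluations on it in expectation. Run the algorithm with the same internal randomness on our random input.

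The points and the output of the null run are independent of $\theta$ and of the shifts. By (24), the two runs differ with probability at most $7dN2^{-d}$. The output of the null run lies in $O_d$ with probability at most $2^{-d}$.

Suppose that the right side of (23) is at most $S$. Then every good input is admissible, and by (21) the output on it lies in $O_d$ with probability at least $\epsilon$. Consequently

$$\epsilon/2\le(7dN+1)2^{-d},\qquad\text{and so}\qquad N\ge R/(28d).$$

Finally, take the largest $d$ for which the right side of (23) is at most $S$. When $C_r$ is large, the hypothesis on $N_*$ ensures that $d=2$ qualifies. We have $d\le r'\log_2(S/\epsilon)$, and maximality gives

$$R\ge\frac{N_*}{2\,(C_0(d+1)^4)^{r'}}.$$

The hypothesis on $N_*$ therefore also ensures $R\ge4$, and the stated bound follows. ∎

The same objectives show where the difficulty of global search remains. If $G$ is withheld, the comparison above forces at least $\epsilon2^d-1$ evaluations of $L$ and $\nabla L$, although $T=O(d^6)$ in Proposition 5. Once the modifier (17) is available, then, neither discretization nor the valleys between modes prevent adaptive annealing in polynomially many steps. The question from [1] that stays open is for which ridge superpositions a modifier can be computed efficiently.
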